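# Lifetime Feedback for Smooth Streaming: Non-convexity and Divisibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that streams to $n$ users over $m$ channels must learn their consumption rates to minimize a concave cost of buffering pauses. Bhimaraju, Zacharias and Chatterjee do this for i.i.d. consumption with $\Theta(n\log T)$ feedback bits in $T$ epochs, and leave general ergodic consumption open. We study the expected number of uplink messages that an asymptotically optimal policy needs over its whole lifetime, in the worst case over independent stationary ergodic streams. We assume no fading, rates that are multiples of $1/Z$, and a common strictly concave cost shape. Downlink signaling and silence are free.

We show that $Z^2/4+\epsilon$ bits per user suffice. For odd $mZ$, the constant $1/4$ is optimal as $Z$ and $n/(mZ)$ grow. For fixed $m\ge Z\ge2$ and growing $n$, the least number of messages is governed by the smallest positive integer $q$ that does not divide $mZ$. It is $\Theta(n)$ if $q\le Z/3$, $\Theta(\log n)$ if $Z/3<q<Z$, and $\Theta(1)$ if $q>Z$. A linear cost needs no feedback once $n\ge mZ$.

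## I. Introduction

A video freezes when its playout buffer runs dry. In an overloaded cell some freezes are unavoidable, and the base station (BS) has to decide who suffers them. The right decision depends on how fast each player consumes frames. Only the user's device sees this, and reporting it takes uplink resources.

Bhimaraju, Zacharias and Chatterjee [1] model dissatisfaction as a concave function of the frequency of pause. For known rates, they reduce the resulting non-convex problem to subset sum, for all stationary ergodic streams. For unknown rates, their policy iFestival collects $\Theta(\log T)$ bits from each user. Its guarantee is for i.i.d. streams, and they remark that the analysis does not appear to cover general ones.

In this work we ask how far the feedback can be reduced if the policy must be optimal for all stationary ergodic streams. Without fading, and when users may stay silent at no charge, a finite expected amount is enough for all time. Our main result gives its order in the number of users, with lower bounds that hold for all interactive randomized policies.

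The order depends on the arithmetic of the capacity. Suppose that the streams are independent, the cost shape is common and strictly concave, and rates are multiples of $1/7$. Then a cell needs $\Theta(\log n)$ messages with 58 channels, $\Theta(n)$ with 59 channels, and $\Theta(1)$ with 60 channels.

### A. Related literature

Bhimaraju, Chatterjee and Varshney [2] extend [1] to general concave costs of shortfalls, with known statistics or with symmetric users. Xu and Zhong [3] study allocation under noisy information and limited memory. Han, Kostina and Hassibi [4] show that near-optimal regret in online linear-quadratic control takes $\Theta(\log T)$ bits. Counting event-triggered messages to a coordinator is standard in distributed monitoring [5].

Ergodic averages have no universal rate of convergence, but their fluctuations obey universal bounds [6]–[9]. The jump inequality of Jones, Kaufman, Rosenblatt and Wierdl [9] already yields a rate estimate that changes $O(Z^2)$ times in expectation. We borrow their comparison of ergodic averages with dyadic martingales. Misleading an estimator on ever slower time scales is a classical device [10], [11]. The harmonic sum in our logarithmic lower bound is familiar from metrical task systems [12].

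The closest work is [1], and we go beyond it in three ways.

- We cover all stationary ergodic streams, and the expected feedback does not grow with the horizon.
- We prove lower bounds on the number of messages and match their order in $n$.
- Our policy decides which users need to speak. In two of the three regimes, almost all users stay silent forever.

Sec. II gives the model. Sec. III treats policies in which all users report, and Sec. IV contains the main result. Finite horizons are considered in Sec. V, and Sec. VI concludes. Full proofs are in the appendices.

## II. System Model and Objective

We use the model of [1] without fading, with one frame per channel per epoch. In epoch $t$, the BS delivers $S_i(t)\in\{0,1,\dots\}$ frames to user $i\in[n]=\{1,\dots,n\}$, where $\sum_iS_i(t)\le m$. The player asks for $F_i(t)\in\{0,1\}$ frames. Buffers start empty and follow
$$Q_i(t+1)=\big(Q_i(t)+S_i(t)-F_i(t)\big)^+.$$
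A pause occurs when the expression in parentheses is negative. The number of pauses up to epoch $T$ is therefore
$$\psi_i(T)=\max_{0\le t\le T}\sum_{u=1}^t\big(F_i(u)-S_i(u)\big).\tag{1}$$
The cost to user $i$ is $V_i(\psi_i(T)/T)$.

### A. Feedback

All parties share a random seed that is independent of the streams. Each epoch may be followed by finitely many rounds of signaling. In a round, the BS broadcasts what it likes, and each user either stays silent or sends a *message*, which is a non-empty bit string. A user may base this on the seed, its own past consumption, and everything it has received.

The *transcript* lists the uplink messages with their senders and times. The actions of the BS are a function of the seed and the transcript so far. Let $N(T)$ be the number of uplink messages up to epoch $T$, and let $N=N(\infty)$.

### B. Assumptions

**A1:** The streams $F_i$ are independent. Each is stationary and ergodic with mean $p_i=z_i/Z$, where $z_i\in[Z]$. We call such a family a *source*.

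**A2:** $V_i(x)=p_i\,\phi(x/p_i)$, where $\phi$ is increasing, strictly concave and differentiable on $[0,\infty)$, with $\phi(0)=0$, $\phi(1)=1$ and $G=\phi'(0)<\infty$.

The policy knows $n,m,Z$ and $\phi$, but not the source. Apart from independence, A1 is the consumption model of [1]. Among our upper bounds, only the logarithmic one uses independence. A2 satisfies the cost assumption of [1], and it scales with $p_i$ as the costs in the simulations of [1] do.

### C. A benchmark

We measure rates in units of $1/Z$, so the capacity is $c=mZ$. For a rate vector $y\in[Z]^n$ and a service vector $s\ge0$ with $\sum_is_i\le c$, let
$$C_y(s)=\frac1Z\sum_iy_i\,\phi\!\left(\frac{(y_i-s_i)^+}{y_i}\right).$$
The minimum $\bar V(y)$ of $C_y$ is the benchmark of [1]. Let $\mathrm{Opt}(y)$ be the set of minimizers. As in [1], the regret is
$$v(T)=\sum_i\mathbf E\,V_i(\psi_i(T)/T)-\bar V(z).$$
A policy is *universal* if $\limsup_T v(T)\le0$ for every source. Our objective is to find
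$$N^*=\inf_{\text{universal policies}}\ \sup_{\text{sources}}\ \mathbf E N.$$

At finite horizons we compare the regret with the fluctuations of the source,
$$D_i(T)=\max_{t\le T}\Big|\sum_{u=1}^t(F_i(u)-p_i)\Big|,\qquad D(T)=\sum_iD_i(T).$$
A policy is *$\Gamma$-responsive* if, for every source and every $T$,
$$v(T)\le\Gamma\,\frac{\sqrt T+\mathbf ED(T)}{T}.$$
The ergodic theorem gives $\mathbf ED(T)=o(T)$, so responsive policies are universal. On i.i.d. sources they have $v(T)=O(T^{-1/2})$, whereas [1] proves $O(T^{-1/3}\log T)$ for iFestival.

An *exact fit* is a set of users whose rates sum to $c$. Write $\bar s_i(T)=\frac ZT\sum_{t\le T}S_i(t)$. Distances between vectors are in the maximum norm.

**Lemma 1.** *Assume A1–A2.*

*(a) $\mathrm{Opt}(y)$ contains an integer vector $s\le y$. If $y$ has an exact fit, then $\mathrm{Opt}(y)$ consists of the vectors equal to $y$ on some exact fit and to zero elsewhere.*

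*(b) For each $\eta>0$ there is $\Delta=\Delta(\eta,n,m,Z,\phi)>0$ such that every policy and source satisfy*
$$\mathbf P\big(\mathrm{dist}(\bar s(T),\mathrm{Opt}(z))\ge\eta\big)\le\frac{v(T)+G\,\mathbf ED(T)/T}{\Delta}.$$

Computing a minimizer is the task of ConcMin in [1]. We fix a rule that selects an integer minimizer $s\le y$. To *serve* $s$ means to follow a fixed schedule of period $Z$ that gives user $i$ exactly $s_i$ frames per period.

## III. All Users Report: Finite Lifetime Feedback

The estimates of iFestival can fail under A1. With two users and one channel, a fixed round-robin order probes a user only in epochs of one parity. If that user consumes in every second epoch, with a uniformly random parity, its estimated rate tends to 0 or 1 instead of $1/2$. We first build an estimator that always converges and rarely changes.

### A. Track for estimating a rate

Track has integer parameters $H\ge4$ and $R\ge H^5$. Put $\xi=1/(2H^2)$, and let $k_0\ge4$ be the least integer such that
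$$\sum_{k\ge k_0}2^{k+1}\exp\big(-k^2\xi^2/(2Z^2)\big)\le1/H.\tag{2}$$
*Window* $k$ consists of the epochs $2^k,\dots,2^{k+1}-1$. *Stage* $j\ge1$ consists of the windows $k$ with $k_0+(j-1)nR\le k<k_0+jnR$.

> **Algorithm 1: Track** (for user $i$)
>
> 1. Draw $U$ uniformly from $\{0,\dots,R-1\}$ and $\theta$ uniformly from $\{\xi,3\xi,\dots,(2H-1)\xi\}$. Set $\hat z_i(0)=Z$.
> 2. In stage $j$, let $k_j=k_0+(j-1)nR+nU+i-1$. Draw $k_j^2$ distinct *probe* epochs uniformly from window $k_j$. In each, the BS suspends its schedule and sends one frame to user $i$.
> 3. Let $B_j$ be $Z$ times the fraction of these probes in which $F_i(t)=1$.
> 4. At the end of the stage, if $B_j$ is within $\theta$ of an integer, *accept* that integer as $\hat z_i(j)$, reading $0$ as $Z$. Otherwise set $\hat z_i(j)=\hat z_i(j-1)$.

All draws are independent, and different users are probed in different windows. In a probe, the buffer grows exactly when $F_i(t)=0$. So Track needs only the kind of observation that iFestival uses. It sends no messages itself.

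**Lemma 2.** *Assume A1. For every $\epsilon>0$, the following hold for all $H\ge H_0(\epsilon,Z)$ and $R\ge H^5$.*

*(a) Almost surely $\hat z_i(j)=z_i$ for all large $j$. The expected number of epochs up to $T$ in which the latest estimate is wrong is at most $C4^{nR}(1+\mathbf ED_i(T))$, where $C=C(H,Z)$.*

*(b) The expected total distance that $\hat z_i$ travels on the cycle $\mathbb Z/Z\mathbb Z$ is at most $z_i(Z-z_i)+\epsilon$.*

*(c) If $\Lambda\subseteq[Z-1]$ has one or two elements and $0\le j\le j'$, then*
$$\sum_{t=j+1}^{j'}\mathbf P\big(\hat z_i(t)\ne\hat z_i(t-1)\big)\le Z^2\Big[\mathbf P(\hat z_i(j)\notin\Lambda)+\mathbf P(\hat z_i(j')\notin\Lambda)\Big]+\epsilon.$$

The proof shows that the estimates, read backwards in time, are nearly a martingale. Part (c) is the key to Sec. IV. It says that an estimate that is very likely to lie in a given two-point set at two times is unlikely to move in between.

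### B. Near-optimal reporting

In the policy **ReportAll**, every user runs Track. When its estimate moves by $d$ steps on the cycle, it sends $d$ copies of a bit that gives the direction. The BS serves the selected minimizer for the current estimates.

**Theorem 1.** *Assume A1–A2, and take $\epsilon,H,R$ as in Lemma 2. Under ReportAll, user $i$ sends at most $z_i(Z-z_i)+\epsilon$ bits in expectation over all time. The policy is $C4^{nR}$-responsive, with $C$ independent of $R$. In particular, $N^*\le nZ^2/4$.*

A benchmark solution serves at most $mZ$ users, so hearing from all $n$ may seem wasteful. When $mZ$ is odd, almost nothing can be saved.

**Theorem 2.** *Assume A1–A2. If $m$ and $Z\ge7$ are odd and $n>mZ$, then*
$$(n-mZ)\,\frac{(Z-1)(Z-5)}4\ \le\ N^*\ \le\ n\,\frac{Z^2-1}4.$$

For the lower bound, the apparent rates perform random walks, one user at a time, with each step on its own time scale. All rates except that of the moving user are even. Whenever the moving rate is odd, every optimal allocation must serve that user in full.

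## IV. Many Users: Non-convexity and Divisibility

By Lemma 1(a), an exact fit is optimal whatever the rates of the other users are. Once the BS has found one, the others need not speak. RollCall looks for an exact fit along a random order.

> **Algorithm 2: RollCall**
>
> All users run Track with $H\ge\max\{n,H_0(1/n,Z)\}$. Draw one uniformly random order of the users.
>
> *A roll call:*
> 1. Call the users in order. A called user reports its estimate, unless $c$ users have already reported that value in this roll call.
> 2. Stop as soon as the users who reported contain an exact fit, or when all users have been called.
> 3. Serve the selected minimizer for the users who reported, and give the others nothing. All called users, including the silent ones, are now *watched*.
>
> *After each stage:* ask the watched users, one at a time, to send a bit if their estimate has changed. At the first such bit, stop asking and hold a new roll call.

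The initial estimates are known, so the BS computes the initial roll call without messages. Each later roll call costs at most $cZ+1$ messages of $O(\log Z)$ bits.

**Theorem 3.** *Assume A1–A2, fix $m\ge Z\ge2$, and let $q$ be the least positive integer that does not divide $mZ$. As $n\to\infty$,*
$$N^*=\begin{cases}\Theta(n),&q\le Z/3,\\ \Theta(\log n),&Z/3<q<Z,\\ \Theta(1),&q>Z.\end{cases}$$
*The implied constants depend only on $m$ and $Z$. RollCall attains all three orders.*

The case $q=Z$ cannot occur. The lower bounds use only finite-state hidden Markov streams.

The thresholds have a simple explanation. A large population has no exact fit only if nearly all its rates are multiples of some $d$ that does not divide $c$. If $[Z]$ contains three multiples of such a $d$, users can take turns moving from the middle one to the outer two. Each passing user creates the only available kind of exact fit, and so must be heard.

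If there are at most two multiples, Lemma 2(c) rules this out. Many changes then require many users off those multiples, and the random order finds these users early. If there is no such $d$ in $[Z]$, any $cZ$ users contain an exact fit.

**Remark 1.** Both concavity and temporal dependence are needed for growth in $n$. If $\phi(u)=u$ and $n\ge c$, giving one unit each to $c$ users is optimal for every source, with no feedback. If the streams are i.i.d., RollCall holds at most three further roll calls in expectation (Appendix D).

## V. Finite Horizons

A universal policy can postpone its messages for as long as it likes, but a responsive one cannot. The next result shows how quickly the feedback must accumulate in the linear regime.

**Theorem 4.** *Assume A1–A2, $q\le Z/3$ and $n\ge2mZ+2$. There is $\Gamma_0=\Gamma_0(n,m,Z,\phi)$ such that, for $\Gamma\ge\Gamma_0$ and $T\ge\Gamma^5$,*
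$$\inf_{\Gamma\text{-responsive policies}}\ \sup_{\text{sources}}\ \mathbf EN(T)=\Theta\!\left(\min\Big\{n,\frac{\log T}{\log\Gamma}\Big\}\right).$$
*The implied constants depend only on $m$ and $Z$. RollCall attains the bound without knowing $T$.*

Thus logarithmic growth in $T$, as in iFestival, is necessary at first. It is needed only for the cell as a whole, rather than for each user, and it ends after $\Theta(n)$ messages.

## VI. Conclusion

Without fading, and with free silence, finite expected feedback suffices for optimal streaming of ergodic sources with rates on a grid. How it grows with the number of users is decided by the subset-sum structure of the concave cost.

These results describe limits. The time constants of our policies are very large, and the hard sources have widely separated time scales. We have not treated fading, or dependent users in the logarithmic regime.

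## Appendix A: Proof of Lemma 1

Replacing $s_i$ by $\min(s_i,y_i)$ leaves $C_y$ unchanged. On the polytope $\{0\le s\le y,\ \sum_i s_i\le c\}$, the function $C_y$ is concave, so it has a minimizing vertex. The vertices are integral.

Put $g(u)=\phi(u)-u$. This function vanishes at $0$ and $1$ and is positive in between. We have $ZC_y(s)=\sum_iy_i-c+e_y(s)$, where
$$e_y(s)=\Big(c-\sum_i\min(s_i,y_i)\Big)+\sum_iy_i\,g\!\left(\frac{(y_i-s_i)^+}{y_i}\right).\tag{3}$$
Both terms are non-negative. Both vanish exactly when $s_i\in\{0,y_i\}$ for all $i$ and $\sum_is_i=c$. This proves (a).

By (1), $\psi_i(T)/T\ge(p_i-\bar s_i(T)/Z)^+-D_i(T)/T$. Each $V_i$ is increasing and $G$-Lipschitz, so
$$\mathbf E\big[C_z(\bar s(T))-\bar V(z)\big]\le v(T)+G\,\mathbf ED(T)/T.$$
The bracket is non-negative. By compactness, it is at least some $\Delta>0$ at distance $\eta$ or more from $\mathrm{Opt}(z)$, uniformly over the finitely many $z$. Markov's inequality gives (b). ∎

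## Appendix B: Proof of Lemma 2

Fix a user and drop its index. Extend $X_t=ZF(t)$ to a stationary sequence indexed by $\mathbb Z$. It has mean $z$ and variance $z(Z-z)$. Let $A_k$ be its average over window $k$.

Hoeffding's inequality [13] says that the mean of $l$ draws without replacement from a population in $[0,1]$ differs from the population mean by more than $x$ with probability at most $2e^{-2lx^2}$. The same holds for i.i.d. draws. Call stage $j$ *missampled* if $|B_j-A_{k_j}|>\xi/2$. By (2),
$$\mathbf E\sum_j2^{k_j}\mathbf 1\{j\text{ is missampled}\}\le1/H.\tag{4}$$

### A. Part (a)

Almost surely $A_k\to z$, and only finitely many stages are missampled. Hence $|B_j-z|\le\xi\le\theta$ for all large $j$, and $z$ is then accepted.

Suppose the latest estimate is wrong in an epoch $t\le T$. Either $t<2^{k_0+nR}$, or the last completed stage $j$ has $|B_j-z|>\xi$. In the second case $t<4^{nR}2^{k_j}$, and either $j$ is missampled or
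$$\xi/2<|A_{k_j}-z|\le2Z\,2^{-k_j}D_i(T).$$
So the number of such epochs is at most
$$2^{k_0+nR}+4^{nR}\Big(4ZD_i(T)/\xi+\sum_j2^{k_j}\mathbf 1\{j\text{ is missampled}\}\Big).$$
Now take expectations and use (4).

### B. Parts (b) and (c)

Let $r(j)\in\{0,\dots,Z\}$ be the last integer accepted up to stage $j$, where $X_0\in\{0,Z\}$ counts as accepted at stage 0. Then $\hat z(j)\equiv r(j)\pmod Z$. Put $W(j)=\sum_{t=1}^j|r(t)-r(t-1)|$.

Let $h(x)=(x-a)(x-b)$ with $a,b\in[0,Z]$. We prove that, for $j\le j'$,
$$\mathbf E[W(j')-W(j)]\le\mathbf Eh(r(j))-\mathbf Eh(r(j'))+O(Z^4/H),\tag{5}$$
with an absolute implied constant. Part (b) follows by taking $a=b=z$, $j=0$ and $j'\to\infty$. Part (c) follows by taking $\{a,b\}=\Lambda$, since $|h(x)|\le Z^2\mathbf 1\{x\notin\Lambda\}$ on $[0,Z]$.

*Step 1: a reverse martingale.* This step follows [9]. Take fair bits $\beta_0,\beta_1,\dots$, independent of each other and of everything else. Set
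$$O_k=\sum_{l<k}\beta_l2^l,\qquad M_k=2^{-k}\sum_{t=0}^{2^k-1}X_{t-O_k}.$$
The $\sigma$-fields $\mathcal G_k=\sigma\big((X_{t-O_k})_{t\in\mathbb Z},\beta_k,\beta_{k+1},\dots\big)$ decrease in $k$. By stationarity, $O_k$ is uniform and independent of $\mathcal G_k$. Hence $M_k=\mathbf E[X_0\mid\mathcal G_k]$.

The averages $A_k$ and $M_k$ are over intervals of length $2^k$ that differ by a shift of less than $2^{k+1}$. At frequency $\omega\in[-\pi,\pi]$, put $x=2^k|\omega|$. Given the bits, the squared Fourier multiplier of $A_k-M_k$ is at most
$$\min(1,\pi/x)^2\min(2,2x)^2\le4\min(x^2,\pi^2/x^2).$$
The sum of this bound over $k$ is at most $32\pi/3<34$. Integrating against the spectral measure of $X-z$ gives
$$\sum_k\mathbf E(A_k-M_k)^2\le34\,z(Z-z).$$

Write $\tilde M_j=M_{k_j}$ for $j\ge1$, and $\tilde M_0=X_0$. Call stage $j$ *bad* if $|B_j-\tilde M_j|>\xi$. A given $k$ is among the $k_j$ with probability at most $1/R$. By (4) and Chebyshev's inequality, the expected number of bad stages is at most
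$$\frac1H+\frac4{\xi^2}\cdot\frac{34z(Z-z)}R=O(Z^2/H).\tag{6}$$

*Step 2: ideal estimates.* For $0\le\vartheta\le1/H$, define $r_\vartheta$ and $W_\vartheta$ like $r$ and $W$, using $\tilde M_j$ in place of $B_j$ and the threshold $\vartheta$. Let $\tau(t)$ be the last index up to $t$ that this rule accepts.

Given $U$, the sequence $\tilde M_{j'},\tilde M_{j'-1},\dots,\tilde M_0$ is a martingale. In this direction, $\tau(j'),\tau(j'-1),\dots$ are successive stopping times. Optional sampling gives
$$\mathbf E\sum_{t=j+1}^{j'}\big(\tilde M_{\tau(t)}-\tilde M_{\tau(t-1)}\big)^2=\mathbf Eh(\tilde M_{\tau(j)})-\mathbf Eh(\tilde M_{\tau(j')})\le Z^2/4.$$
The integer $r_\vartheta(t)$ is within $1/H$ of $\tilde M_{\tau(t)}$. Therefore
$$|r_\vartheta(t)-r_\vartheta(t-1)|\le(1-2/H)^{-2}\big(\tilde M_{\tau(t)}-\tilde M_{\tau(t-1)}\big)^2.$$
Since $h$ is $2Z$-Lipschitz on $[0,Z]$, inequality (5) holds for $r_\vartheta,W_\vartheta$ with error $O(Z^2/H)$. Also $\mathbf EW_\vartheta(t)\le Z^2$ for every $t$.

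*Step 3: the random threshold.* Define $\tilde r,\tilde W$ like $r,W$, after replacing $B_j$ by $\tilde M_j$ in the bad stages. The set of accepted stages then lies between those of the ideal rules with thresholds $\theta-\xi$ and $\theta+\xi$, and the accepted integers agree.

Passing to a subsequence cannot increase total variation. Hence, for every $t$,
$$W_{\theta-\xi}(t)\le\tilde W(t),\qquad\tilde W(t)+|\tilde r(t)-r_{\theta+\xi}(t)|\le W_{\theta+\xi}(t).$$
So both $|\tilde W(t)-W_{\theta+\xi}(t)|$ and $|\tilde r(t)-r_{\theta+\xi}(t)|$ are at most $W_{\theta+\xi}(t)-W_{\theta-\xi}(t)$. This difference telescopes over the $H$ values of $\theta$, so its expectation is at most $Z^2/H$. Thus (5) holds for $\tilde r,\tilde W$ with error $O(Z^3/H)$.

Finally, changing one $B_j$ changes any $W(t)$ by at most $2Z$, and $r=\tilde r$ if no stage is bad. By (6), returning to $r,W$ adds an error of $O(Z^4/H)$. This proves (5). ∎

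## Appendix C: Proof of Theorem 1

The bound on the number of bits is Lemma 2(b).

Let $s^*\in\mathrm{Opt}(z)$ be the vector served when all estimates are right. Let $\Xi(T)$ count the epochs up to $T$ that are probes or in which some estimate is wrong. The cumulative service of the periodic schedule stays within $Z$ frames of its average rate. So (1) gives
$$\psi_i(T)\le(p_i-s_i^*/Z)T+D_i(T)+Z+m\,\Xi(T).$$
Consequently,
$$Tv(T)\le G\big(\mathbf ED(T)+nZ+nm\,\mathbf E\Xi(T)\big).$$
There are at most $\sum_{k\le\log_2T}k^2=O(\sqrt T)$ probes up to $T$. Lemma 2(a) bounds the remaining part of $\mathbf E\Xi(T)$, and responsiveness follows. ∎

## Appendix D: Upper Bounds in Theorem 3

### A. RollCall is responsive

An exact fit has at most $c$ members. So the called users contain one if and only if those who reported do. In that case the allocation is optimal for the current estimates, by Lemma 1(a).

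Otherwise all users were called. An integer minimizer has at most $c$ non-zero entries, and users of equal rate are interchangeable. So some minimizer is supported on those who reported, and the allocation is again optimal.

If no watched estimate changes, a new roll call would repeat the last one. The allocation is therefore always a function of the order and the current estimates. Given the order, Appendix C applies unchanged, and RollCall is $C4^{nR}$-responsive.

### B. The linear and constant bounds

Each roll call after the initial one needs a change of some estimate. By Lemma 2(b), their expected number is at most $nZ^2/4+1$, for all $m$ and $Z$.

Suppose $q>Z$. Among any $cZ$ users, some $c$ have a common estimate. This value divides $c$, so they contain an exact fit. Only the first $cZ$ users in the order are ever watched, and the expected number of roll calls is at most $cZ(Z^2/4+1)$.

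For Remark 1, let the streams be i.i.d. Hoeffding's inequality and (2) give $\sum_j\mathbf P(|B_j-z_i|>\xi)\le1/H\le1/n$ for each user. So the expected number of pairs $(i,j)$ with $j\ge1$ and $\hat z_i(j)\ne z_i$ is at most one. Each such pair accounts for at most two roll calls, and stage 1 for one more.

### C. The logarithmic bound

Let $Z/3<q<Z$. Let $\mathcal L$ be the non-empty family of sets $d\mathbb Z\cap[Z]$ with $d\le Z$ and $d\nmid c$. Each has one or two elements. None contains $Z$, because $Z\mid c$.

*Claim.* If a set of users contains no exact fit, then for some $\Lambda\in\mathcal L$, fewer than $cZ$ of its members have estimates outside $\Lambda$.

To see this, let $A$ be the set of values held by at least $c$ members. Fewer than $cZ$ members have values outside $A$. If $A$ is empty, any $\Lambda$ works. Otherwise it suffices to show that $d=\gcd A$ does not divide $c$.

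Suppose that it does, and pick $a\in A$. Modulo $a$, the number $c$ lies in the subgroup generated by $A$. So it is congruent to a sum of fewer than $a$ elements of $A$, with repetitions allowed. That sum is less than $Z^2\le c$, and adding copies of $a$ brings it to exactly $c$. It has at most $c$ terms, so there is an exact fit. This contradiction proves the claim.

Define
$$\mu_\Lambda(j)=\sum_i\mathbf P(\hat z_i(j)\notin\Lambda),\qquad w_j=\sum_i\mathbf P\big(\hat z_i(j+1)\ne\hat z_i(j)\big).$$
User $i$ is watched after stage $j$ exactly when its predecessors in the order contain no exact fit. This event is independent of the estimates of user $i$.

Fix $\Lambda$, and let $K$ count the users other than $i$ whose estimates after stage $j$ are outside $\Lambda$. Given the estimates, the number of these that precede $i$ is uniform on $\{0,\dots,K\}$. It is less than $cZ$ with probability at most $cZ/(1+K)$.

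The variable $K$ is a sum of independent indicators, with $\mathbf EK\ge\mu_\Lambda(j)-1$. Hence
$$\mathbf E\frac1{1+K}=\int_0^1\mathbf Eu^K\,du\le\int_0^1e^{-(1-u)\mathbf EK}\,du\le\min\Big\{1,\frac1{\mathbf EK}\Big\}\le\frac3{1+\mu_\Lambda(j)}.$$
By the claim, the expected number of roll calls after the initial one is at most
$$\sum_{\Lambda\in\mathcal L}\ \sum_{j\ge0}\min\Big\{1,\frac{3cZ\,w_j}{1+\mu_\Lambda(j)}\Big\}.\tag{7}$$

Fix $\Lambda$. For $b=1,2,4,\dots$, let $J_b=\{j:b\le1+\mu_\Lambda(j)<2b\}$. At most $1+\log_2(n+1)$ of these sets are non-empty. For $j\le j'$ in $J_b$, summing Lemma 2(c) over the users gives
$$\sum_{t=j}^{j'-1}w_t\le4Z^2b+1.$$
The largest element of $J_b$, if there is one, contributes at most 1 to (7). All its other elements together contribute at most $3cZ(4Z^2+1)$. Since $|\mathcal L|\le Z$, the sum (7) is $O(\log n)$. ∎

## Appendix E: Lower Bounds in Theorems 2 and 3

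### A. Layered sources

A *ladder* is a sequence $Y_0,\dots,Y_L$ in $[Z]^n$ with $Y_0$ deterministic, whose coordinates are independent Markov chains and martingales. Generate step $\ell$ of coordinate $i$ from its own independent uniform variable $\zeta_{i,\ell}$.

Turn each $\zeta_{i,\ell}$ into a stationary process by redrawing it in every epoch with probability $\lambda_\ell>0$, independently of everything else. The variables at epoch $t$ produce an endpoint $Y_L(t)$. With further independent uniform variables $u_i(t)$, put
$$F_i(t)=\mathbf 1\{u_i(t)\le Y_{L,i}(t)/Z\}.$$

In *run $\ell$*, we freeze layers $1,\dots,\ell$ at their values in epoch 1 and apply the policy to the resulting streams. All runs use the same underlying variables and the same seed. From now on, $Y_0,\dots,Y_L$ denotes the ladder at epoch 1. The law of run $\ell$ involves only $\lambda_{\ell+1},\dots,\lambda_L$.

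Given the frozen variables, the streams of run $\ell$ are independent and stationary. They have rates $Y_\ell$, by the martingale property. Each $\zeta_{i,k}$ matters only through a finite partition of $[0,1]$, so each stream is driven by an irreducible aperiodic finite Markov chain. Thus the streams form a source, and run 0 uses a single source.

For a universal policy, Lemma 1(b) gives
$$\mathrm{dist}\big(\bar s^{(\ell)}(T),\mathrm{Opt}(Y_\ell)\big)\to0\quad\text{in probability},\tag{8}$$
where $\bar s^{(\ell)}$ refers to run $\ell$. Let $\mathcal E_\ell$ be the event that runs $\ell$ and $\ell-1$ have different transcripts. Outside $\mathcal E_\ell$, the two runs have the same service in every epoch. So (8) implies, for all positive redraw probabilities,
$$\mathbf P(\mathcal E_\ell)\ge\mathbf P\big(\mathrm{Opt}(Y_\ell)\cap\mathrm{Opt}(Y_{\ell-1})=\emptyset\big).\tag{9}$$

**Lemma 3.** *For any policy, ladder and $\epsilon>0$, the redraw probabilities can be chosen so that run 0 satisfies $\mathbf EN\ge\sum_{\ell=1}^L\mathbf P(\mathcal E_\ell)-\epsilon$. This also holds if the ladder is first drawn at random from a finite family.*

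*Proof.* Let $N_\ell$ be the total number of messages in run $\ell$, capped at $L$. Put $\epsilon'=\min\{1,\epsilon/(2L^2)\}$. We choose $\lambda_L,\dots,\lambda_1$ in this order.

Once the law of run $\ell$ is fixed, choose $T_\ell$ so that its capped count has reached its final value by epoch $T_\ell$ with probability at least $1-\epsilon'$. Set $\lambda_\ell=\epsilon'/(nT_\ell)$. Then runs $\ell$ and $\ell-1$ agree up to $T_\ell$ with probability at least $1-\epsilon'$.

Suppose both events occur. If $N_\ell=L$, then $N_{\ell-1}=L$. Otherwise all messages of run $\ell$ are sent by $T_\ell$, and they also occur in run $\ell-1$. On $\mathcal E_\ell$, run $\ell-1$ must then contain a further message. In both cases,
$$N_{\ell-1}\ge\min\{L,N_\ell+\mathbf 1_{\mathcal E_\ell}\}.$$
So $N_0\ge\sum_\ell\mathbf 1_{\mathcal E_\ell}$ with probability at least $1-2L\epsilon'$. The sum is at most $L$, and the lemma follows. ∎

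In each ladder below, $c$ *background* users have the constant rate $q$. The other $n-c$ users are *movers*. Put $\rho=c\bmod q$, so that $1\le\rho<q$.

### B. Proof of Theorem 2

Here $q=2$. The upper bound follows from Theorem 1, because $z_i(Z-z_i)\le(Z^2-1)/4$ for odd $Z$.

Each mover starts at an even integer $a$ with $|a-(Z+1)/2|\le1$. One after another, the movers each use $K$ layers, with $K$ even, to perform a simple symmetric random walk stopped at $2$ and $Z-1$. Every mover finishes at an even rate, so at most one rate is odd at any layer. As $K\to\infty$, the expected number of steps of a mover tends to
$$(a-2)(Z-1-a)\ge(Z-1)(Z-5)/4.$$

Every step joins a vector $y$ with one odd coordinate $y_i\ge3$ to an even vector $y'$ with $y_i'=y_i\pm1$. User $i$ and $(c-y_i)/2$ background users form an exact fit for $y$. By Lemma 1(a) and parity, every $s\in\mathrm{Opt}(y)$ serves an exact fit and has $s_i=y_i$. By (3),
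$$e_{y'}(s)=\begin{cases}1,&y_i'=y_i-1,\\ y_i'\,g(1/y_i'),&y_i'=y_i+1\ge4.\end{cases}$$

Instead, serve $(c-1)/2$ background users in full and give one unit to another background user. This has $e_{y'}=2g(1/2)$. That is less than $1$ because $\phi(1/2)<1$. It is less than $y_i'g(1/y_i')$ for $y_i'\ge4$, because $g(u)/u$ is strictly decreasing.

Thus $\mathrm{Opt}(y)$ and $\mathrm{Opt}(y')$ are disjoint at every step. Lemma 3 and (9) complete the proof. ∎

### C. The case $q\le Z/3$

Let $L=n-c$, and start every mover at $2q$. At layer $\ell$, mover $\ell$ jumps to $q+\rho$ or $2q+\rho$. At layer $\ell+1$, if there is one, it jumps to $q$ or $3q$. The probabilities are chosen to preserve the mean.

For $\ell\ge1$, mover $\ell$ is the only user whose rate in $Y_\ell$ is not divisible by $q$. Its rate is congruent to $c$, so it forms an exact fit with some background users. Every exact fit contains it. Hence, in every vector of $\mathrm{Opt}(Y_\ell)$, mover $\ell$ has the only entry not divisible by $q$. These vectors are integral, so
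$$\mathrm{dist}\big(\mathrm{Opt}(Y_\ell),\mathrm{Opt}(Y_{\ell-1})\big)\ge1,\qquad2\le\ell\le L.\tag{10}$$
Lemma 3 and (9) give $N^*\ge n-c-1$.

### D. The case $q<Z$

Let $L=n-c$, start every mover at $q$, and draw a uniform permutation $\pi$ of the movers. At layer $\ell$, mover $\pi(\ell)$ *leaves*. It jumps to $\rho$ with probability $\beta=(Z-q)/(Z-\rho)\ge1/Z$, and to $Z$ otherwise. This preserves the mean.

Let $\mathcal B_\ell$ be the event that at least two coordinates of $Y_\ell$ equal $\rho$. On this event, both $Y_\ell$ and $Y_{\ell-1}$ have exact fits. Since $q\nmid c$, every exact fit for $Y_\ell$ contains one of the first $\ell$ leavers.

Among these leavers, let $I_T$ maximize the distance of $\bar s_i^{(\ell)}(T)$ from $\{0,q\}$, with ties broken by user index. By (8), on $\mathcal B_\ell$ and outside an event whose probability tends to zero:

- $\bar s^{(\ell)}_{I_T}(T)$ is more than $1/2$ from $\{0,q\}$;
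- $\bar s^{(\ell-1)}_{\pi(\ell)}(T)$ is less than $1/2$ from $\{0,q\}$.

If also $I_T=\pi(\ell)$, then the two runs have different service, and $\mathcal E_\ell$ occurs.

Run $\ell$ depends on the frozen layers and on $\pi(1),\dots,\pi(\ell)$ only through $Y_\ell$. So, given $Y_\ell$ and run $\ell$, the user $\pi(\ell)$ is uniform among the $\ell$ leavers. Letting $T\to\infty$ gives $\mathbf P(\mathcal E_\ell)\ge\mathbf P(\mathcal B_\ell)/\ell$. Since $1-\mathbf P(\mathcal B_\ell)\le\ell(1-\beta)^{\ell-1}$,
$$\sum_{\ell=1}^L\mathbf P(\mathcal E_\ell)\ge\ln L-1/\beta.$$
Apply Lemma 3, and then fix a permutation for which $\mathbf EN$ is at least its average. This gives $N^*\ge\ln(n-c)-Z$.

### E. The case $q>Z$

Let $n\ge c$. Consider the i.i.d. sources with all rates $1$ and with all rates $Z$. Both have exact fits, and their sets of minimizers are disjoint because $Z\ge2$. By the argument for (9), their transcripts under a common seed differ almost surely. So one of the two is non-empty with probability at least $1/2$, and $N^*\ge1/2$.

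Together with Appendix D, this proves Theorem 3. ∎

## Appendix F: Proof of Theorem 4

*Upper bound.* Run RollCall with $R=\lfloor(\log_2\Gamma)/(4n)\rfloor$. For large $\Gamma_0$, we have $R\ge H^5$ and $C4^{nR}\le\Gamma$, so the policy is $\Gamma$-responsive. At most
$$\frac{\log_2T}{nR}\le\frac{8\log T}{\log\Gamma}$$
stages end by epoch $T$, and each costs at most $cZ+1$ messages. Appendix D-B gives the $O(n)$ bound. Neither argument uses $m\ge Z$.

*Lower bound.* Fix a $\Gamma$-responsive policy and use the ladder of Appendix E-C. Put
$$a=\lceil\Gamma^4\rceil,\qquad T_j=a^j,\qquad\nu_j=\frac1{16nLT_j},\qquad J=\min\{L-1,\lfloor\log_aT\rfloor\}.$$

Consider a run in which every unfrozen layer has redraw probability at least $\nu_j$, and condition on the frozen variables. Two values of a stream are independent given that all its unfrozen variables were redrawn between them. So the covariance at lag $t\ge1$ is at most $L(1-\nu_j)^t$. A sum of $b$ consecutive values therefore has variance at most $3Lb/\nu_j$.

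Split the first $T_{j+1}$ epochs into blocks of length $b=\lceil a^{-1/3}T_{j+1}\rceil$. Bounding $D_i$ by $b$ plus the absolute values of the centered block sums gives
$$\frac{\mathbf ED_i(T_{j+1})}{T_{j+1}}\le\frac b{T_{j+1}}+\sqrt{\frac{3L}{\nu_jb}}\le\big(2+7L\sqrt n\big)a^{-1/3}.$$
Also $T_{j+1}^{-1/2}\le a^{-1/3}$ and $\Gamma a^{-1/3}\le\Gamma^{-1/3}$. Take $\Gamma_0$ large. By Lemma 1(b), with probability at least $15/16$, the vector $\bar s(T_{j+1})$ of this run is less than $1/2$ from its set of minimizers.

Let $K_j$ count the intervals $(T_0,T_1],\dots,(T_{j-1},T_j]$ that contain a message. We show by induction on $j\le J$ that some run $\ell\ge L-j$, with all unfrozen redraw probabilities at least $\nu_j$, has $\mathbf EK_j\ge j/4$. For $j=0$, take $\ell=L$.

Given such a run with $j<J$, we have $\ell\ge2$. Set $\lambda_\ell=\nu_j$. Runs $\ell$ and $\ell-1$ then agree up to $T_j$, except with probability at most $1/(16L)$. Since $K_j\le L$, both runs have $\mathbf EK_j\ge j/4-1/16$.

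By (10), their service up to $T_{j+1}$ differs with probability at least $14/16$. So with probability at least $13/16$, their transcripts agree up to $T_j$ and differ by $T_{j+1}$. One of the two runs therefore has a message in $(T_j,T_{j+1}]$ with probability at least $13/32$. For that run,
$$\mathbf EK_{j+1}\ge\frac j4-\frac1{16}+\frac{13}{32}\ge\frac{j+1}4.$$
This completes the induction.

The final run is a mixture of sources, so one of them has $\mathbf EN(T)\ge J/4$. Finally, $L-1\ge n/2$ and $a\le\Gamma^5\le T$ give
$$J\ge\min\Big\{\frac n2,\ \frac{\log T}{10\log\Gamma}\Big\}.\qquad∎$$
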